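# Sharp Mistake Bounds for Multiplicative Adaptive User Preference Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm MA [Chen, (2004)] learns a non-negative linear classifier with $m$ non-zero coefficients and threshold zero over $[0,1]^n$. It makes $O(m\log n)$ errors when all non-zero term values are at least a constant $\delta>0$. This paper designs a randomized multiplicative algorithm that also predicts with linear classifiers and uses $O(n)$ operations per step. Let $B=m\ln(n/m)$. The expected number of errors is at most $B/\ln(1+\delta)$. For binary documents this is $m\log_2(n/m)$, which lowers the leading constant $e$ of Winnow to $1/\ln 2$. For $\delta\le 1/3$ the bound improves to $B/\delta$. With no assumption on the term values, it is $B\ln(1+T/B)+4B$ over $T$ judgments. Unless NP = RP, the last two bounds are optimal, *including their leading constants*, among all polynomial-time algorithms that predict with linear classifiers. The optimal deterministic bound is shown to be $\Theta(\frac m\delta\ln(1+\frac{\delta n}{m}))$.

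## 1 Introduction

A retrieval system learns what a user wants from her judgments of documents. In the vector space model the system keeps a query vector and a threshold, classifies documents with them, and revises them after each judgment. The usual measure of such a process is the number of documents that it classifies incorrectly.

The classical revision rules are additive [Rosenblatt, (1958); Rocchio, (1971)], and they may need $\Omega(n)$ errors even when few of the $n$ index terms matter [Kivinen *et al.*, (1997); Chen and Zhu, (2002)]. Algorithm MA avoids this by multiplicative updating. Theorem 3.3 of [Chen, (2004)] concerns a target $(\mathbf q,0)$, where $\mathbf q\ge 0$ has $m$ non-zero components, and documents whose non-zero entries are at least $\delta$. Throughout this paper we write

$$B=m\ln(n/m).$$

With classification threshold $n/m$ and a non-decreasing updating function $f$, the coefficient of $B$ in that theorem is

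$$\left(\frac{(1+f(1))(1+f(\delta))(1+\delta)}{f(\delta)\delta}+1\right)\frac1{\ln(1+f(\delta))}\;>\;e\left(1+\frac1\delta\right).$$

The theorem gives no bound for $\delta=0$.

For $\delta=1$ the target is a monotone disjunction. Here every deterministic algorithm can be forced to make $m\lfloor\log_2(n/m)\rfloor$ errors, and the halving algorithm makes at most $\log_2\binom nm$ by keeping track of all targets [Littlestone, (1988)]. Randomization saves at most a factor of two, so the question for efficient algorithms is the leading constant. Littlestone's Winnow, with its best tuning, makes at most $eB+O(m)$ errors. Later work includes a randomized Winnow [Auer and Warmuth, (1998)], Bayesian variants [Helmbold *et al.*, (2002)], and an extension to real-valued instances with a margin [Sabato *et al.*, (2015)]. To our knowledge, $e$ is the best published leading constant for an efficient algorithm, deterministic or randomized.

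Our main contribution is algorithm RMA (Randomized Multiplicative Adaptive), together with lower bounds for all polynomial-time algorithms that predict with linear classifiers. Table 1 lists the results.

Table 1: Expected number of classification errors

| Term values | Algorithm RMA (Theorem 3.3) | Lower bound if NP ≠ RP (Theorem 5.2) |
|---|---|---|
| $\delta=1$ | $m\log_2(n/m)\approx1.443B$ | $(1-\varepsilon)B$ |
| $1/3<\delta<1$ | $B/\ln(1+\delta)\le(1/\delta+1/2)B$ | $(1-\varepsilon)B/\delta$ |
| $0<\delta\le1/3$ | $B/\delta$ | $(1-\varepsilon)B/\delta$ |
| $\delta=0$, $T$ steps | $B\ln(1+T/B)+4B$ | $(1-\varepsilon)B\ln(T/B)$ |

The first row improves Winnow's bound by the factor $e\ln2\approx1.88$. It applies to arbitrary documents if the system may first round all non-zero entries to 1. The other rows concern classifiers that are linear in the document itself, as those of MA are.

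For deterministic algorithms, which is exactly the setting of Chen's theorem, we reduce the coefficient of $B$ to at most $1/\delta+\sqrt{2/\delta}+2$. We also find the optimal order of magnitude for all $n\ge 2m$ and all $\delta$. For $\delta=0$ it is $\Theta(n)$, so randomization gives an exponential gain when $T$ is polynomial in $n$. For every fixed $\delta>0$, RMA has a smaller leading constant than any deterministic algorithm with linear classifiers, whatever its running time.

Several ingredients come from earlier work. Eliminating the terms of an irrelevant document is the demotion rule of Winnow. Our potential is the unnormalized relative entropy used by Littlestone (1989) and by Auer and Warmuth (1998), who also fit a randomized prediction to such a potential. The promotion rule is an entropy projection (compare [Kivinen and Warmuth, (1999)]). Sampling from multiplicatively updated weights is familiar from online set cover [Alon *et al.*, (2009); Berman and DasGupta, (2008)]. Our hardness proof is in the spirit of the Feige–Korman lower bound for that problem [Korman, (2004)]. A factor $\log T$ also appears in the proper learning bound of Chase and Mehalel (2026), which holds for general classes without a guarantee of efficiency. The new ingredients are the rules for drawing a classifier, above all a coupling of the threshold with the sampling rate, and the reductions that match them.

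Section 2 fixes the model. Section 3 presents and analyzes RMA. Section 4 treats deterministic algorithms, and Section 5 proves the lower bounds for polynomial time. Section 6 lists what remains open.

## 2 Vector Space and User Preference

Let $1\le m<n$ and $0\le\delta\le1$. A *document* is a vector $\mathbf d\in(\{0\}\cup[\delta,1])^n$, and its *support* is $\{i:d_i\ne0\}$. We write $\mathbf 1_S$ for the indicator vector of a set $S$ of terms, and $w(S)=\sum_{i\in S}w_i$ for any vector $\mathbf w$.

A *linear classifier* $(\mathbf q,\theta)\in\mathbb R^n\times\mathbb R$ *accepts* $\mathbf d$ if $\mathbf q\cdot\mathbf d>\theta$, and *rejects* it otherwise. The user's preference is a classifier with threshold zero whose query vector is non-negative and has a support $Q$ of size $m$. Thus a document is relevant exactly when its support meets $Q$. We call $Q$ the *target*.

At each step the algorithm chooses a linear classifier, and the user presents a document with her judgment of it. An *error* occurs if the classifier disagrees with the judgment. The whole sequence of judgments must be consistent with some target.

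As usual for randomized online learning, the document may depend on everything in earlier steps, but not on the random choices of the current step. This does not restrict the user against a deterministic algorithm, since she can compute its next classifier and choose a counterexample.

## 3 Randomized Multiplicative Adaptive Algorithm

The algorithm keeps one weight per term and draws its classifier at random from these weights. The weights themselves depend only on the judged documents.

**Algorithm** $RMA(c,\mathcal P)$:

(i) *Inputs:* a scale $c>0$, and a distribution $\mathcal P$ on pairs $(\kappa,z)\in[0,\infty)\times[0,1]$.

(ii) Set $w_i=m/n$ for $i=1,\dots,n$.

(iii) Draw $(\kappa,z)$ from $\mathcal P$. Put each term $i$ into a set $R$ independently with probability $1-e^{-\kappa cw_i}$. Use the classifier

$$q_i=cw_i+\tfrac2\delta\,\mathbf 1[i\in R],\qquad\theta=z.$$

(iv) Receive a judged document with support $S$, and let $s=w(S)$. Whether or not an error occurred:

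- if the document is irrelevant, set $w_i=0$ for all $i\in S$ (*demotion*);
- if it is relevant and $s<1$, replace $w_i$ by $w_i/s$ for all $i\in S$ (*promotion*).

(v) Go to step (iii).

Terms of $Q$ are never demoted, so $s>0$ for every relevant document. Define

$$g(s)=s-1-\ln s\quad(0<s<1),\qquad g(s)=0\quad(s\ge1).$$

This function is non-increasing, and $g(s)\ge(1-s)^2/2$ on $(0,1]$. We use four instances of the algorithm.

**Algorithm RMA-U** (uniform threshold). Take $c=1/\ln(1+\delta)$, $\kappa=0$, and $z$ uniform on $[0,1]$.

**Algorithm RMA-C** (coupled threshold). Take $c=1/\delta$, let $\kappa$ be exponential with mean 1, and let $z=\psi^{-1}(\kappa)$, where

$$\psi(z)=\frac1{1+z}\ln\frac1{1-z^2}=\frac{z^2}{1+z}\left(1+\frac{z^2}2+\frac{z^4}3+\cdots\right).$$

The last expression shows that $\psi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$.

**Algorithm RMA-S** (sampling only). Given the number $T$ of steps, take $c=3+\ln(1+T/B)$ and $\kappa=1$. In step (iii) use the classifier $(\mathbf 1_R,0)$ instead. This instance does not refer to $\delta$.

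**Algorithm RMA-D** (deterministic). Take $\kappa=0$, $z=1$ and $c=1/(\delta\sigma)$, where $\sigma\in(0,1)$ solves $g(\sigma)=\delta\sigma$. This is essentially a tuned Winnow. For $\delta=1$ it has $c=e$.

**Lemma 3.1.** *Let $s_k$ be the value of $s$ at step $k$. Put $\Delta_k=s_k$ if the $k$-th document is irrelevant, and $\Delta_k=g(s_k)$ if it is relevant. Then $\sum_k\Delta_k\le B$.*

**Proof.** Consider

$$\Phi=\sum_{i=1}^nw_i-\sum_{i\in Q}(1+\ln w_i).$$

Initially $\Phi=B$. We always have $\Phi\ge0$, because $w\ge1+\ln w$. A demotion changes no weight in $Q$, so it lowers $\Phi$ by $s$. A promotion raises the first sum by $1-s$. It raises the second sum by at least $\ln(1/s)$, since $S$ meets $Q$. Hence it lowers $\Phi$ by at least $g(s)$. In the remaining case $\Delta_k=0$ and $\Phi$ is unchanged. □

**Lemma 3.2.** *Let $\delta>0$, and define*

$$G(a,b)=\mathbb E_{\mathcal P}\big[\mathbf 1[z\ge a]\,e^{-\kappa b}\big].$$

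*Consider a document whose support has weight $s$. The classifier of step (iii) errs with probability at most $1-G(cs,cs)$ if the document is irrelevant, and at most $G(\delta cs,cs)$ if it is relevant.*

**Proof.** Given $(\kappa,z)$, the set $R$ misses the support with probability $e^{-\kappa cs}$. If it meets the support, then $\mathbf q\cdot\mathbf d\ge2>z$. If it misses the support, then $\delta cs\le\mathbf q\cdot\mathbf d\le cs$. So the document is rejected whenever $R$ misses its support and $z\ge cs$. It is rejected only if $R$ misses its support and $z\ge\delta cs$. □

**Theorem 3.3.** *For every target and every user, the following hold.*

*(a) If $0<\delta\le1$, the expected number of errors of RMA-U is at most $B/\ln(1+\delta)$.*

*(b) If $0<\delta\le1/3$, the expected number of errors of RMA-C is at most $B/\delta$.*

*(c) For arbitrary documents in $[0,1]^n$, the expected number of errors of RMA-S in $T$ steps is at most $B\ln(1+T/B)+4B$.*

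*(d) If $0<\delta\le1$, then RMA-D makes at most $B/(\delta\sigma)\le(1/\delta+\sqrt{2/\delta}+2)B$ errors.*

*The bounds in (a), (b) and (d) hold for any number of steps.*

**Proof.** Let $p_k$ be the probability of an error at step $k$, given the past and the $k$-th judged document. In (a), (b) and (d) we show that $p_k\le c\Delta_k$. Lemma 3.1 then gives $\sum_kp_k\le cB$.

(a) Here $G(a,b)=\max\{0,1-a\}$, so an irrelevant document has $p_k\le cs$. For a relevant document it suffices to show that $1-\delta cs\le cg(s)$. If $s\ge1$, this follows from $\delta c\ge1$. If $s<1$, then

$$g(s)+\delta s=(1+\delta)s-1-\ln s\ge\ln((1+\delta)s)-\ln s=\frac1c .$$

(b) Here $G(a,b)=0$ for $a\ge1$. For $0\le a<1$,

$$G(a,b)=\int_{\psi(a)}^\infty e^{-(1+b)\kappa}\,d\kappa=\frac{(1-a^2)^{(1+b)/(1+a)}}{1+b}.$$

In particular $G(a,a)=1-a$, so again an irrelevant document has $p_k\le cs$.

A relevant document has $p_k\le G(s,s/\delta)\le G(s,3s)$, which is zero for $s\ge1$. For $s<1$, the identity $\frac{1+3s}{1+s}=2-\frac{1-s}{1+s}$ gives

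$$G(s,3s)=(1-s)^2\cdot\frac{(1+s)^2}{1+3s}\cdot e^{(1-s)\psi(s)}.$$

The middle factor is at most 1. Since $\ln\frac1{1-s^2}\le\frac{s^2}{1-s^2}$, we have $(1-s)\psi(s)\le s^2/(1+s)^2\le1/4$. Therefore

$$p_k\le e^{1/4}(1-s)^2\le\tfrac32(1-s)^2\le3g(s)\le cg(s).$$

(c) An irrelevant document has $p_k=1-e^{-cs}\le cs$, and a relevant one has $p_k=e^{-cs}$. We claim that for $c\ge3$,

$$e^{-cs}\le cg(s)+e^{1-c}.\tag{1}$$

This is clear for $s\ge1-1/c$. Otherwise put $x=1-s\in[1/c,1]$. The function $-c(1-x)-\ln(cx^2/2)$ is convex in $x$. Its values at the two endpoints are $\ln(2ce^{1-c})$ and $\ln(2/c)$, and both are negative. Hence $e^{-cs}\le cx^2/2\le cg(s)$, which proves (1). By Lemma 3.1,

$$\sum_{k\le T}p_k\le cB+Te^{1-c}\le(c+1)B.$$

(d) An error on an irrelevant document requires $cs>1$. An error on a relevant document requires $\delta cs\le1$, that is, $s\le\sigma$, and then $cg(s)\ge cg(\sigma)=1$. Thus $p_k\le c\Delta_k$. Finally, $(1-\sigma)^2\le2\delta\sigma$ implies

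$$1/\sigma\le1+\delta+\sqrt{\delta^2+2\delta}\le1+2\delta+\sqrt{2\delta}.\qquad□$$

We add three remarks.

*High probability.* Let $\mu$ be any of the bounds (a)–(c). The proof gives $\sum_kp_k\le\mu$ on every run. If $X_t$ counts the errors up to step $t$, then $(1+\lambda)^{X_t}\exp(-\lambda\sum_{k\le t}p_k)$ is a supermartingale. So for $0<\lambda\le1$, more than $(1+\lambda)\mu$ errors occur with probability at most $e^{-\lambda^2\mu/3}$.

*Unknown $m$.* With initial weights $1/n$, the initial potential is at most $m\ln n$. Parts (a), (b) and (d) then hold with $m\ln n$ in place of $B$.

*Running time.* Each step uses $O(n)$ elementary operations and random draws. For fixed $\delta$, a precision of $O(\log(nT))$ bits adds at most 1 to the expected number of errors in $T$ steps. Indeed, rounding the weights upward raises $\Phi$ by at most the total amount added. Rounding the classifier changes a prediction with negligible probability, because the density of $z$ is 1 in RMA-U and is $\psi'e^{-\psi}\le(1-z^2)^{-1/2}$ in RMA-C.

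## 4 Deterministic Algorithms

Let $D(n,m,\delta)$ be the least worst-case number of errors of a deterministic algorithm with linear classifiers. There is no limit on its running time or on the number of steps.

In the lower bounds, the user starts with $m$ disjoint *blocks* of $N=\lfloor n/m\rfloor$ terms and shrinks them without emptying any. Every choice of one term from each current block will be consistent with all her judgments. Whenever $\theta<0$ she presents the zero document, which is an error. So we only describe her move for $\theta\ge0$.

**Theorem 4.1.** *For $n\ge2m$ and $0<\delta\le1$, with absolute implied constants,*

$$D(n,m,\delta)=\Theta\left(\frac m\delta\ln\Big(1+\frac{\delta n}m\Big)\right).$$

*Moreover, $D(n,m,0)=\Theta(n)$.*

**Proof.** Put $t=\delta n/m$. The classifier $(\mathbf 1_A,0)$, where $A$ is the set of terms not yet seen in an irrelevant document, makes at most $n$ errors. This gives the upper bound for $t\le2$, including $\delta=0$.

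For $t>2$ we modify Winnow. Start with $w_i=1$ and use $\theta=t$. Let $q_i=w_i$ if $w_i\le t$, and $q_i=2t/\delta$ otherwise. After an error on a document with support $S$, double the weights in $S$ if it is relevant, and set them to zero if not.

A rejected relevant document contains no term with $w_i>t$, and it has $w(S)\le t/\delta$. So there are $P\le m(1+\log_2t)$ such errors, and each adds at most $t/\delta$ to the total weight. An accepted irrelevant document has $w(S)>t$. So there are at most $(n+Pt/\delta)/t=(m+P)/\delta$ errors of that kind. The upper bound follows.

For the lower bound, first let $0<\delta\le1/2$. The user takes a block $A$ with $|A|\ge2$.

- If $\delta q(A)\le\theta$, she presents $\delta\mathbf 1_A$ as relevant.
- Otherwise the set $S$ of the $\lceil\delta|A|\rceil$ terms of $A$ with the largest $q_i$ has $q(S)\ge\delta q(A)>\theta$. She presents $\mathbf 1_S$ as irrelevant and removes $S$ from $A$.

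Each move is an error and leaves $A$ non-empty. It multiplies $1+\delta|A|$ by a factor of at least $1-\delta\ge e^{-2\delta}$. Since $N-1\ge n/(3m)$, reducing one block to a single term takes at least

$$\frac1{2\delta}\ln\frac{1+\delta N}{1+\delta}\ge\frac1{2\delta}\ln\Big(1+\frac t5\Big)\ge\frac{\ln(1+t)}{10\delta}$$

moves. Summing over the blocks proves the bound. Letting $\delta\to0$ gives $D(n,m,0)\ge n/10$. For $\delta>1/2$, the lower bound $m\lfloor\log_2(n/m)\rfloor$ for binary documents [Littlestone, (1988)] suffices. □

**Theorem 4.2.** *Fix $0<\delta\le1$, and let $\gamma>0$ solve $\gamma e^\gamma=\delta$. As $m$ and $n/m$ tend to infinity,*

$$D(n,m,\delta)\ge(1-o(1))B/\gamma.$$

**Proof.** Fix a large integer $r$. While at least $r$ blocks have size at least $r^2$, the user picks $r$ such blocks. Let $W$ be the least value of $q(A)$ among them, attained by the block $A^*$.

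- If $W\le0$, she presents $\delta\mathbf 1_{A^*}$ as relevant.
- If $0<\gamma W\le\theta$, let $S$ consist of the $\lfloor e^{-\gamma}|A^*|\rfloor$ terms of $A^*$ with the smallest $q_i$. Then $\delta q(S)\le\delta e^{-\gamma}W=\gamma W\le\theta$. She presents $\delta\mathbf 1_S$ as relevant and replaces $A^*$ by $S$.
- If $\gamma W>\theta$, let $S$ consist of the $\lceil\gamma|A|/r\rceil$ terms with the largest $q_i$ from each of the $r$ blocks $A$. Then $q(S)\ge\gamma W>\theta$. She presents $\mathbf 1_S$ as irrelevant and removes $S$ from the blocks.

Each move is an error. It lowers $\sum_A\ln|A|$ by at most

$$\gamma_r=\max\{-\ln(e^{-\gamma}-r^{-2}),\ -r\ln(1-\gamma/r-r^{-2})\}.$$

The user stops only after this sum has fallen by at least $(m-r+1)\ln(N/r^2)=(1-o(1))B$. The theorem follows because $\gamma_r\to\gamma$ as $r\to\infty$. □

Since $(1+\delta)\ln(1+\delta)>\delta$, we have $\gamma<\ln(1+\delta)$. So no deterministic algorithm with linear classifiers attains the bound of Theorem 3.3(a). For $\delta=1$ the two constants are $1/\gamma\approx1.763$ and $1/\ln2\approx1.443$.

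## 5 Optimality among Polynomial-Time Algorithms

A lower bound for randomized algorithms must use their running time. Predicting with a uniformly random consistent target gives at most $\ln\binom nm\le B+m$ expected errors for every $\delta$ [Maass, (1991); Littlestone and Warmuth, (1994)].

In this section an algorithm receives $n$, $m$ and $T$, and runs in time polynomial in $n$ and $T$. It may be randomized, and its query vectors and thresholds may have any signs. We use two published results.

**Fact A** [Dinur *et al.*, (2005)]. *For every integer $r\ge3$ and every $\zeta>0$, it is NP-hard to distinguish the following two kinds of $r$-uniform hypergraphs on $\ell$ vertices: those with a vertex cover of size at most $(\frac1{r-1}+\zeta)\ell$, and those in which every set of at least $\zeta\ell$ vertices contains an edge.*

**Fact B** [Dinur and Steurer, (2014), Corollary 1.5]. *For every $\eta>0$, it is NP-hard to approximate minimum set cover on a universe of $u$ elements within a factor of $(1-\eta)\ln u$.*

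Both reductions run the algorithm against the same simulated user. Fix $\eta\le1/20$ with $1/\eta$ an integer. The user is specified by:

- sets $F_1,\dots,F_\ell$ in a universe of $u$ elements, and an integer $m\le\min\{\ell,u\}$;
- a probability $\rho\in(0,1)$, an integer $\Lambda\ge1$, and a term value $v\in(0,1]$.

Put

$$p=\eta\rho,\quad N=\ell^{12/\eta},\quad n=\ell N,\quad M=\Big\lfloor\frac{(1-3\eta)\ln N}p\Big\rfloor,\quad T=(\Lambda u+1)M.$$

Each set owns $N$ terms, all initially *alive*. Before each step, a fixed rule splits the alive terms of each set into $1/\eta$ numbered *groups* whose sizes differ by at most one.

A random *selection* $S$ is drawn as follows. Independently for each set, with probability $\rho$, one of its groups is chosen uniformly. Thus each group is chosen with probability $p$. We also write $S$ for the union of the chosen groups.

For an element $x$, let $A_x$ be the set of alive terms owned by the sets that contain $x$. Let $\mathbf d(x,S)$ be the document equal to $1$ on $S$, to $v$ on $A_x\setminus S$, and to $0$ elsewhere. At each of $T$ steps the user draws a fresh selection $S$ and acts as follows.

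- With probability $1/(\Lambda u+1)$, she presents $\mathbf 1_S$ as irrelevant, and the terms of $S$ cease to be alive.
- Otherwise she presents $\mathbf d(x,S)$ as relevant, for a uniformly random $x$.

For the classifier used at a given step, define

$$a=\max_x\Pr_S[\mathbf d(x,S)\text{ is rejected}],\qquad b=\Pr_S[\mathbf 1_S\text{ is accepted}].$$

We call $\Lambda a+b$ its *cost*. The classifier errs with probability at least its cost divided by $\Lambda u+1$.

**Lemma 5.1.** *Fix $\pi\in(0,1)$, and let $m$ be sufficiently large in terms of $\eta$ and $\pi$. Suppose that $m$ of the sets cover the universe. Suppose also that, on every consistent sequence of $T$ judged documents from $\{0,v,1\}^n$, the expected number of errors of the algorithm is at most*

$$L=(1-6\eta)\frac{\pi B}{pm}.$$

*Then with probability at least $\eta$, some classifier used in the simulation has cost less than $\pi$.*

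**Proof.** Let $E_k$ be the event that every set has an alive term after step $k$. We first show that $\Pr[E_T]\ge1-1/\ell$.

The number of steps at which a given set loses a group is binomial, with mean $\mu=pM/\eta\ge(\ln N)/(2\eta)$. By the Chernoff bound, it exceeds $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}\le\ell^{-2}$.

If the set has $\nu$ alive terms, a loss leaves at least $(1-\eta)\nu-1$ of them. So a loss multiplies $\nu+1/\eta$ by a factor of at least $1-\eta\ge e^{-\eta(1+\eta)}$. After at most $(1+\eta)\mu$ losses,

$$\nu+1/\eta\ge Ne^{-(1+\eta)^2pM}\ge N^\eta>1/\eta,$$

and hence $\nu>0$. A union bound over the sets proves the claim.

On $E_k$, the first $k$ judgments are consistent with the target formed by one surviving term from each set of the cover. The documents are independent of the algorithm's random choices, and a consistent prefix can be extended to a consistent sequence of length $T$. Therefore

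$$\sum_{k\le T}\Pr[\text{error at step }k\text{, and }E_k]\le L.$$

The events $E_{k-1}\setminus E_k$ are disjoint, so replacing $E_k$ by $E_{k-1}$ increases this sum by at most 1.

Let $P$ be the probability that some classifier has cost less than $\pi$. For each $k$, with probability at least $\Pr[E_T]-P$, the event $E_{k-1}$ holds and the $k$-th classifier has cost at least $\pi$. Both conditions are determined before the $k$-th document is drawn. Hence

$$L+1\ge\frac{T\pi}{\Lambda u+1}(\Pr[E_T]-P)\ge\pi M(1-1/\ell-P).$$

Since $B\le(1+\eta/12)m\ln N$, we have $M\ge(1-4\eta)B/(pm)$ for large $m$. It follows that

$$P\ge1-\frac1\ell-\frac{1-6\eta}{1-4\eta}-\frac1{\pi M}\ge\eta.\qquad□$$

**Theorem 5.2.** *Assume that NP ≠ RP, and let $\varepsilon>0$. No polynomial-time algorithm with linear classifiers guarantees, for all sufficiently large $m$, $n/m$ and $T/B$, that its expected number of errors in $T$ steps is at most*

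*(a) $(1-\varepsilon)B/\delta$, where $\delta\in(0,1]$ is fixed; or*

*(b) $(1-\varepsilon)B\ln(T/B)$, where $\delta=0$.*

**Proof.** Suppose that such an algorithm exists. We cut it off at its polynomial time bound, so that it can also be run on inconsistent sequences. In (a) we may assume that $\delta$ is rational, by increasing it slightly and halving $\varepsilon$. Choose $\eta\le\varepsilon/12$ as above.

(a) Fix an integer $r\ge2/(\delta\eta^3)$, and apply Fact A with $\zeta=\eta/(2r)$. A hypergraph of the first kind then has a vertex cover of size $m=\lfloor(1+\eta)\ell/r\rfloor$. In a hypergraph of the second kind, any $\lceil\eta\ell\rceil$ vertices contain an edge.

Let the elements be the edges, and let $F_i$ consist of the edges at vertex $i$. We may assume that $\ell$ is large and, by repeating edges, that $u\ge\ell$. Run the simulation with

$$v=\delta,\qquad p=\frac{(1+3\eta)\delta r}\ell,\qquad\rho=\frac p\eta,\qquad\Lambda=\lceil(1-\rho)^{-\ell}\rceil,\qquad\pi=1-2\eta.$$

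Since $\rho\ell$ is constant, $\Lambda$ is bounded, and $n$ and $T$ are polynomial in the size of the hypergraph. All of $m$, $n/m$ and $T/B$ tend to infinity with $\ell$. Also $1/(pm)\ge(1-4\eta)/\delta$, so $L\ge(1-12\eta)B/\delta$. Thus Lemma 5.1 applies to hypergraphs of the first kind.

Given a classifier $(\mathbf q,\theta)$, let $W_i$ be the sum of $\max\{q(C),0\}$ over the groups $C$ of vertex $i$. Let $I$ consist of the $\lceil\eta\ell\rceil$ vertices with the smallest $W_i$.

*Claim: if $I$ contains an edge $x$, then the cost of the classifier is at least $\pi$.*

Let $\omega=\max_{i\in I}W_i$. Then $q(A_x)\le r\omega$, and at least $(1-\eta)\ell$ vertices have $W_i\ge\omega$. Split a random selection $S$ into $S^+$, its groups with $q(C)\ge0$, and $S^-$, its other groups. We first show that

$$\Pr[q(S^+)\ge\delta r\omega]\ge1-\eta.\tag{2}$$

This is trivial if $\omega=0$. Otherwise, for each vertex with $W_i\ge\omega$, let $Y_i=\max\{q(C),0\}/W_i$ if its group $C$ is chosen, and $Y_i=0$ if none of its groups is chosen. These variables are independent, lie in $[0,1]$, and have mean $p$. Their sum $Y$ satisfies

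$$q(S^+)\ge\omega Y,\qquad\mathbb EY\ge(1-\eta)\ell p\ge(1+\eta)\delta r,\qquad\operatorname{Var}Y\le\mathbb EY.$$

Chebyshev's inequality gives $\Pr[Y<\delta r]\le(1+\eta)/(\eta^2\delta r)\le\eta$, which proves (2).

The selection includes a group of some vertex of $x$ with probability at most $r\rho\le\eta$. So with probability at least $1-2\eta$,

$$\mathbf q\cdot\mathbf d(x,S^-)=\delta q(A_x)+q(S^-)\le q(S^+)+q(S^-)=\mathbf q\cdot\mathbf 1_S.$$

In that event, $\mathbf 1_S$ is accepted or $\mathbf d(x,S^-)$ is rejected.

For any fixed selection $S_0$ of $j$ groups,

$$\Pr[S^-=S_0]\le p^j\le\Lambda p^j(1-\rho)^{\ell-j}=\Lambda\Pr[S=S_0].$$

Hence $\mathbf d(x,S^-)$ is rejected with probability at most $\Lambda a$. This gives $\Lambda a+b\ge1-2\eta$ and proves the claim.

Now compute $I$ at every step of the simulation, and answer "first kind" if some $I$ contains no edge. This never happens for a hypergraph of the second kind. For one of the first kind it happens with probability at least $\eta$, by Lemma 5.1 and the claim. Thus NP = RP, a contradiction.

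(b) Take a set cover instance with optimum $m$. We may assume that $m$ is known, by trying all values and returning the smallest cover found. We may also assume that $m$ is large, since bounded optima are found by exhaustive search. Let $J=\lfloor(1-\eta)m\ln u\rfloor$, and assume that $\ell>J$, as otherwise there is nothing to do. Run the simulation with

$$v=\frac1n,\qquad\rho=\frac\eta J,\qquad p=\frac{\eta^2}J,\qquad\Lambda=1,\qquad\pi=(1-2\eta)\eta^2.$$

Again $n$ and $T$ are polynomial in the input size, and $n/m\ge N$. Here $T/B=\Theta(u\ln u)$, so $\ln(T/B)=(1+o(1))\ln u$. For large $m$,

$$L=(1-6\eta)(1-2\eta)\frac{JB}m\ge(1-10\eta)B\ln(T/B).$$

Thus Lemma 5.1 applies.

Given a classifier, let $C_i$ be a group of $F_i$ with the largest value of $q(C_i)$. Let $H$ consist of the $J$ sets for which this value is largest.

*Claim: if the cost of the classifier is less than $\pi$, then $H$ is a cover.*

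Suppose that $a+b<\pi$ and that $H$ leaves an element $x$ uncovered. Call a selection $S$ *clean* if it has no group from a set of $H$, the document $\mathbf 1_S$ is rejected, and $\mathbf d(x,S)$ is accepted. A selection is clean with probability at least $1-\rho J-(a+b)\ge1-2\eta$. For a clean $S$,

$$\frac1n\,q(A_x\setminus S)>\theta-q(S)\ge0.$$

The set $A_x\setminus S$ is a union of at most $\ell/\eta\le n$ groups, so one of them has $q(C)>\theta-q(S)$. This group belongs to a set outside $H$. By the choice of $H$, we get $q(C_i)>\theta-q(S)$ for every $F_i\in H$.

Adding any one of these $J$ groups to $S$ therefore gives an accepted selection. Its probability is $p/(1-\rho)$ times that of $S$, and different pairs $(S,i)$ give different selections. Hence $b\ge Jp(1-2\eta)=\pi$. This contradiction proves the claim.

By Lemma 5.1, with probability at least $\eta$ the simulation yields a cover of size $J\le(1-\eta)m\ln u$. Repetition and Fact B give NP ⊆ BPP, and hence NP = RP. □

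## 6 Concluding Remarks

Assuming NP ≠ RP, Theorems 3.3 and 5.2 determine the best leading constant that a polynomial-time algorithm with linear classifiers can guarantee. It is $1/\delta$ in front of $B$ for every fixed $0<\delta\le1/3$, and it is $1$ in front of $B\ln(T/B)$ for unrestricted term values. The randomized bounds require that the user not see the current random choices. If she does see them, the adversaries of Section 4 apply, and Theorem 4.1 gives the optimal order.

Two gaps remain. For $1/3<\delta\le1$, we only locate the randomized constant between $1/\delta$ and $1/\ln(1+\delta)$, which differ by less than $1/2$. For deterministic algorithms the constant lies between $1/\gamma$ and $1/(\delta\sigma)$. The ratio of these tends to 1 as $\delta\to0$, but for binary documents they are about $1.763$ and $e$. We have not tested the algorithms on search data.
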